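# Formwork Pairing on Construction Sites: a Square-Root Approximability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FORMWORK PAIRING PROBLEM asks how to reuse chains of formworks from wall to wall so as to perform as few junctions as possible. Benoist proved it NP-hard in the strong sense. We determine the exponent of its best approximation ratio. Let $n$ be the total number of formwork uses, the numbers $K$ of formwork families and $T$ of days being part of the input. Unless P=NP, for no $\varepsilon>0$ does an algorithm polynomial in $n$ achieve ratio $n^{1/2-\varepsilon}$, $K^{1-\varepsilon}$ or $T^{1-\varepsilon}$, even with one wall per day. Conversely, ratio $\min(9\sqrt n,36K,T)$ is achievable in time polynomial in $n$. We also give an approximation scheme when both $K$ and $T$ are fixed, and show that none exists for $K=1$ alone or for $T=2$ alone, unless P=NP.

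**Keywords.** Pairing, Inapproximability, Graph Coloring, Caching, Fixed-Charge Flow

## 1. Introduction

A concrete wall is cast in a row of formworks, which are fastened to one another and later reused on other walls. Each fastening, called a junction, costs labor and crane time. It can be avoided when two neighboring formworks travel together from their previous wall. Given the day of each wall and the number of formworks of each family that it needs, the FORMWORK PAIRING PROBLEM (FPP) consists in choosing and ordering these formworks so as to minimize the number of junctions.

Benoist [2] introduced this problem and proved it strongly NP-hard, already with one family and two days. His proof goes through BIPARTITE MINIMUM EDGE-COST FLOW, which on complete bipartite graphs is also known as the minimum common integer partition of two multisets. That problem is APX-hard [4] and approximable within 6/5 [7]. Chen, Li and Liang [5] study it as a fixed charge transportation problem, and obtain polylogarithmic hardness when edges have arbitrary fixed costs. These results count the edges of a single-commodity flow. We know of no earlier approximation bound for the number of junctions, other than the exclusion of a fully polynomial scheme that follows from strong NP-hardness.

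We strengthen Benoist's theorem to inapproximability within $n^{1/2-\varepsilon}$, where $n$ is the number of formwork uses, and we show that the exponent 1/2 is the right one. Table 1 also shows what happens when the number $K$ of families or the number $T$ of days is bounded.

**Table 1.** Approximability of the FPP in time polynomial in $n$. Negative results assume P≠NP. PTAS stands for polynomial-time approximation scheme.

| | $T\ge2$ fixed | $T$ unbounded |
|---|---|---|
| $K$ fixed | strongly NP-hard [2], but has a PTAS | ratio $36K$; no PTAS, even for $K=1$ |
| $K$ unbounded | ratio $T$; no PTAS, even for $T=2$ | **ratio $9\sqrt n$; no ratio $n^{1/2-\varepsilon}$** |

Section 2 states the problem and recasts it in terms of cuts and joins. The main result, Proposition 5, is proved in Section 3, and Section 4 gives the matching algorithm. Section 5 shows that the ordering aspect alone admits a logarithmic ratio. Section 6 deals with sites having few families or few days.

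## 2. The FORMWORK PAIRING PROBLEM

### 2.1. Data and Cost Function

We keep the notation of [2]. There are $N$ walls, $T$ days and $K$ families, and $W_t$ is the set of walls of day $t$. Wall $w$ needs $a_w[k]$ formworks of family $k$, hence $|a_w|=\sum_k a_w[k]$ in all. The stock contains
$$A[k]=\max_t\sum_{w\in W_t}a_w[k]$$
formworks of family $k$. We assume that no wall, day or family is empty, and we set $n=\sum_w|a_w|$. This is the number of positions to be filled in a solution. Throughout, "polynomial" means polynomial in $n$, so our hardness results hold with numbers written in unary.

A *plan* gives each wall $w$ a sequence of distinct formworks, $a_w[k]$ of them from family $k$. Walls of the same day receive disjoint sequences. Suppose that $y$ immediately follows $x$ on a wall. This pair is *saved* if the previous uses of $x$ and $y$ were on one and the same wall, where $y$ immediately followed $x$. Otherwise the pair is *paid*. The cost of the plan is the number of paid pairs, which is objective (4) of [2]. We denote the minimum cost by OPT.

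### 2.2. Cuts and Joins

A *state* is a partition of the stock into directed paths, called *chains*, whose arcs are called *links*. A *cut* deletes a link. A *join* adds a link from the last formwork of a chain to the first formwork of another chain.

A *history* is a sequence of these operations, starting with no link, together with $T$ successive *checkpoints*. At checkpoint $t$, each wall $w\in W_t$ is assigned its own chain of the current state, with composition $a_w$. A history never contains more cuts than joins.

**Proposition 1.** *A plan of cost $C$ yields a history with $C$ joins, and a history with $C$ joins yields a plan of cost at most $C$. Both conversions are polynomial and preserve the sequence of every wall.*

**Proof.** Given a plan, let $\Lambda_t$ be the set of pairs $(x,y)$ such that $x$ and $y$ have the same last wall up to day $t$, and $y$ immediately follows $x$ on it. This is the link set of a state in which every wall of day $t$ is a chain. Starting from $\Lambda_0=\emptyset$, we pass from $\Lambda_{t-1}$ to $\Lambda_t$ by cutting $\Lambda_{t-1}\setminus\Lambda_t$ and then joining $\Lambda_t\setminus\Lambda_{t-1}$. The latter set consists of the paid pairs of day $t$.

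Given a history, give each wall its assigned chain. Charge a paid pair $(x,y)$ of day $t$ to the last join of $(x,y)$ before checkpoint $t$. Suppose that this join was already charged on a day $t_0<t$. Then the link is present from checkpoint $t_0$ to checkpoint $t$, so every wall of these days that contains $x$ or $y$ contains the link. The pair is therefore saved on day $t$, a contradiction. Hence each join is charged at most once. ■

Every link present at a checkpoint of an optimal history comes from a join. Consequently
$$\sum_{w\in W_t}(|a_w|-1)\le \mathrm{OPT}\quad\text{for all }t,\qquad\text{and so}\qquad n-N\le T\cdot\mathrm{OPT}.\tag{1}$$
No plan costs more than $n-N$, so every plan is within a factor $T$ of the optimum.

### 2.3. Traces

Fix a history and an interval $I$ of days. The *trace* of a formwork on $I$ is the set of walls of $I$ on which it is used. An *$I$-class* is the set of all formworks having a given nonempty trace. A class is *isolated* if the walls of its trace contain no formwork outside the class. We write $o(I)$ for the number of operations between the first and last checkpoints of $I$.

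**Proposition 2.** *At most $2\,o(I)$ of the $I$-classes are not isolated. In particular, if $I$ contains $r$ walls, there are at most $2\,o(I)+r+1$ distinct traces on $I$.*

**Proof.** Take the state at the first checkpoint of $I$ and delete all links that are cut by one of the $o(I)$ operations. Call the resulting chains *fragments*. A fragment stays in one piece throughout $I$, so its formworks have the same trace. Each class is thus a union of fragments.

At most $2\,o(I)$ fragments contain an endpoint of a link cut or joined by these operations. Any other fragment $F$ is an entire chain throughout $I$, so every wall of its trace consists exactly of $F$. If this trace is nonempty, $F$ is an isolated class. This proves the first claim. For the second, there are at most $r$ isolated classes, and the empty trace counts for one more. ■

### 2.4. Example

Take $\ell\ge2$ and $2^\ell$ families indexed by $\{0,1\}^\ell$, with one formwork each. The schedule repeats $\lceil2^\ell/\ell\rceil$ times a period of $\ell$ days. On the $i$th day of a period, two walls share the stock according to the $i$th bit. Thus $2^\ell\le T\le2^{\ell+1}$ and $n=\Theta(4^\ell)$.

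Each period has $2^\ell$ classes, none isolated, and so requires at least $2^{\ell-1}$ operations. Hence $\mathrm{OPT}\ge4^\ell/(4\ell)$.

The lower bound $R(\mathrm{FPP})$ of [2] is the minimum, over plans, of $\sum_kA[k]-N$ plus the number of pairs of walls between which some formwork is moved. Here it is at most $2^\ell+2T\le5\cdot2^\ell$. It can therefore underestimate the optimum by a factor $\Omega(\sqrt n/\log n)$.

## 3. Inapproximability

### 3.1. Reduction from GRAPH COLORING

NAME: GRAPH COLORING

INSTANCE: A graph $G=(V,E)$ with $m$ vertices.

OBJECTIVE: Color $V$ with as few colors as possible, adjacent vertices receiving different colors. The optimum is denoted by $\chi$.

Zuckerman [9], derandomizing a result of Feige and Kilian [6], proved that for every $\eta>0$ it is NP-hard to approximate $\chi$ within $m^{1-\eta}$. We apply our reduction to $j$-tuples of vertices, for a large constant $j$, so that its polynomial overhead becomes negligible. This use of graph powers follows Chalermsook, Laekhanukit and Nanongkai [3].

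Assume $E\ne\emptyset$ and orient the edges arbitrarily. Let $\ell=\lceil\log_2m\rceil$ and $Q=2^\ell<2m$, and identify $V$ with a subset of $\mathbb F_2^\ell$. We build a site with one wall per day.

- There is one family for each $v=(v_1,\dots,v_j)\in V^j$.
- The wall of day 1 needs $Q$ formworks of each family.
- This day is followed by $m^j$ identical *periods* of $r=j|E|$ days. A period contains one wall $(i,e)$ for each $i\in[1,j]$ and each edge $e=(u,u')$, with
$$a_{(i,e)}[v]=\begin{cases}Q&\text{if }v_i=u,\\0&\text{if }v_i=u',\\Q/2&\text{otherwise.}\end{cases}\tag{2}$$

Each family has stock $Q$. Since $r+1\le jm^2/2$, we have
$$K=m^j,\qquad N=T\le jm^{j+2}/2,\qquad n\le TQm^j\le jm^{2j+3}.\tag{3}$$
The transformation is thus polynomial for fixed $j$.

The first two cases of (2) prevent tuples with adjacent $i$th coordinates from sharing a trace. The third case must then be met, with exactly $Q/2$ formworks, without creating many traces. We do so with the standard fact that a nonzero linear form on $\mathbb F_2^\ell$ takes each of its two values exactly $Q/2$ times.

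### 3.2. Complexity proof

**Proposition 3.** *On this site, $\mathrm{OPT}\le j\,m^{j+3}(2\chi)^j$.*

**Proof.** Let $c$ be a coloring with $\chi$ colors. Name the formworks of family $v$ by the pairs $(v,s)$, $s\in\mathbb F_2^\ell$. The *signature* of $(v,s)$ is
$$\big(s;\ c(v_1),\dots,c(v_j);\ \langle s,v_1\rangle,\dots,\langle s,v_j\rangle\big),$$
with inner products taken over $\mathbb F_2$. There are at most $Q(2\chi)^j$ signatures.

For $e=(u,u')$, we use $(v,s)$ on wall $(i,e)$ if and only if one of the following holds:

i. $c(v_i)=c(u)$ and $\langle s,v_i\rangle=\langle s,u\rangle$;

ii. $c(v_i)=c(u')$ and $\langle s,v_i\rangle\ne\langle s,u'\rangle$;

iii. $c(v_i)\notin\{c(u),c(u')\}$ and the first coordinate of $s$ is 0.

Since $c(u)\neq c(u')$, exactly one of the three color conditions applies to a given $v$. If $v_i=u$, rule i selects every $s$. If $v_i=u'$, rule ii selects none. In all other cases the applicable rule prescribes the value of a nonzero linear form in $s$, namely $\langle s,v_i+u\rangle$, $\langle s,v_i+u'\rangle$ or the first coordinate. It then selects $Q/2$ formworks. Hence (2) is satisfied.

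Whether a formwork is used on a given wall depends only on its signature. Group the formworks by signature. On day 1, assemble the whole stock with each group consecutive, using fewer than $Qm^j$ joins. On every later day, cut the links between groups and concatenate the groups needed, using fewer than $Q(2\chi)^j$ joins. By Proposition 1,
$$\mathrm{OPT}\le Qm^j+r\,m^jQ(2\chi)^j\le Q(r+1)\,m^j(2\chi)^j\le j\,m^{j+3}(2\chi)^j.\qquad■$$

**Proposition 4.** *From a plan of cost $C$ for this site, one can compute in polynomial time a coloring of $G$ with at most $1+h^{1/j}\ln m$ colors, where $h=4C/m^j+r+1$.*

**Proof.** Convert the plan into a history with at most $2C$ operations. Some period $I$ has $o(I)\le2C/m^j$. By Proposition 2, at most $h$ traces occur on $I$. For each of these traces $\tau$ and each $i\le j$, let
$$X(\tau,i)=\{v_i\mid\text{some formwork of family }v\text{ has trace }\tau\}.$$

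This set is independent in $G$. Indeed, suppose that it contains both ends of $e=(u,u')$. All formworks of a family with $v_i=u$ are used on wall $(i,e)$, so this wall belongs to $\tau$. No formwork of a family with $v_i=u'$ is used there, so it does not belong to $\tau$, a contradiction.

Every family has a formwork, so the products $X(\tau,1)\times\dots\times X(\tau,j)$ cover $V^j$. For any nonempty $U\subseteq V$, one of these products contains at least $|U|^j/h$ elements of $U^j$. One of its factors then contains at least $|U|/h^{1/j}$ vertices of $U$.

We now apply the usual greedy covering rule: give a new color to the uncolored vertices of a set $X(\tau,i)$ that contains the most of them. After $b$ steps, at most $m\exp(-b/h^{1/j})$ vertices remain. This is less than 1 as soon as $b>h^{1/j}\ln m$. ■

**Proposition 5.** *Let $0<\varepsilon<1/2$. Unless P=NP, no polynomial algorithm approximates the FPP within*
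$$\max\big(n^{1/2-\varepsilon},\ K^{1-\varepsilon},\ T^{1-\varepsilon},\ N^{1-\varepsilon}\big),$$
*even on sites with one wall per day.*

**Proof.** Suppose that such an algorithm exists, and run it on the above site with $j=\lceil10/\varepsilon\rceil$. By (3), each of $\sqrt n$, $K$, $T$ and $N$ is at most $M=jm^{j+2}$. The plan returned therefore has cost $C\le M^{1-\varepsilon}\,\mathrm{OPT}$. Proposition 3 gives
$$h\le4M^{1-\varepsilon}jm^3(2\chi)^j+jm^2/2\le5j^2\,m^{j(1-\varepsilon)+5}(2\chi)^j.$$
Since $5/j\le\varepsilon/2$, we get
$$h^{1/j}\le2(5j^2)^{1/j}\,m^{1-\varepsilon/2}\chi.$$
By Proposition 4, we obtain a coloring with at most $m^{1-\varepsilon/3}\chi$ colors whenever $m$ exceeds a constant depending on $\varepsilon$. Smaller graphs and edgeless graphs are colored optimally. By [9], this implies P=NP. ■

## 4. A matching approximation algorithm

### 4.1. Relaxation

We regard the stock as a cache and the walls as requests for pages. Add two fictitious days $0$ and $T+1$, each having, for every $k$, $A[k]$ walls made of a single formwork of family $k$. An optimal history serves these days too if we cut all links at the end. It then has OPT joins and OPT cuts.

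If a day has $b$ walls of composition $a$, we say that they *request* the *pages* $(a,1),\dots,(a,b)$, one each. Only pages requested at least once are considered. A page is *long* if $|a|\ge2$, and $P$ denotes the number of long pages. All other pages are requested on both fictitious days.

A *gap* $g$ consists of a page and two successive days $t<t'$ on which it is requested, with $t'>t+1$. It *spans* the days $t+1,\dots,t'-1$, and $a_g$ denotes the composition of its page. A set $D$ of gaps is *$k$-feasible* if
$$\sum_{w\in W_t}a_w[k]+\sum_{g\notin D,\ g\text{ spans }t}a_g[k]\le A[k]\qquad\text{for all }t.\tag{4}$$

**Proposition 6.** *There is a set $D^*$ of gaps that is $k$-feasible for every $k$ and satisfies $P+|D^*|\le3\,\mathrm{OPT}$.*

**Proof.** In an optimal history, call page $(a,i)$ *present* when the current state has at least $i$ chains of composition $a$. A join creates one chain and a cut creates two. Each created chain makes at most one page present. There are thus at most $3\,\mathrm{OPT}$ events in which an absent page becomes present.

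Let $D^*$ be the set of gaps whose page is absent at some moment between the two corresponding checkpoints. Each such gap contains an event for its page. Each long page is initially absent, and so has a further event before its first request. This proves the inequality.

Consider checkpoint $t$. The pages requested on day $t$, and the pages of the gaps outside $D^*$ that span $t$, are distinct and present. Their compositions therefore sum to at most $A$, which is (4). ■

For a single $k$, finding a small $k$-feasible set is a known problem. Given intervals with positive heights and a capacity for each day, one must delete a minimum number of intervals so that the remaining heights respect all capacities. Bar-Noy et al. [1] give a polynomial 4-approximation for it, under the name of loss minimization, and apply it to caching.

We run their algorithm separately for each $k$, on the gaps with $a_g[k]>0$, and obtain $k$-feasible sets $D_k$. Let $\kappa$ be the largest number of families appearing on one wall. Comparing $D_k$ with $\{g\in D^*\mid a_g[k]>0\}$ and summing over $k$ gives
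$$\sum_k|D_k|\le4\kappa\,|D^*|.\tag{5}$$

### 4.2. Building a history

The sets $D_k$ need not agree with one another. We therefore let a page give up the formworks of one family while keeping the others.

A page of composition $a$ has one *run* for each $k$ with $a[k]>0$. This run is *held* on day $t$ if the page is requested on that day, or if $t$ is spanned by a gap of this page that is not in $D_k$. We maintain three properties.

- A held run of family $k$ consists of $a[k]$ consecutive formworks of that family, and distinct held runs are disjoint.
- The other formworks of family $k$ form one chain, possibly empty, called the *reserve* of $k$.
- Any link not inside a run or a reserve connects two runs of the same page that are consecutive in the order of families.

On day 0 every formwork is a run by itself, and the reserves are empty. To pass from day $t-1$ to day $t$, we proceed as follows.

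1. Each run that ceases to be held is *released*: it is cut from its neighbors and joined to its reserve.
2. Each run that becomes held is cut from its reserve. By (4), the reserve is large enough.
3. For each page requested on day $t$, the missing links between its consecutive runs are joined.

After step 3, each requested page is an entire chain of the right composition. We thus obtain a history, and then a plan by Proposition 1.

**Proposition 7.** *This polynomial algorithm returns a plan of cost at most $\min(9\sqrt n,\,36K,\,T)\cdot\mathrm{OPT}$.*

**Proof.** A run of family $k$ is released either at the start of a gap of $D_k$ or after the last request of a long page. Step 1 therefore performs at most $\sum_k|D_k|+\kappa P$ joins.

Step 3 performs at most $\kappa-1$ joins at the first request of a long page. Afterwards it only restores links destroyed by a release at the start of a gap, and each release destroys at most two. Step 3 therefore performs at most $\kappa P+2\sum_k|D_k|$ joins.

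By (5) and Proposition 6, the cost $C$ of the plan satisfies
$$C\le2\kappa P+3\sum_k|D_k|\le12\kappa\,(P+|D^*|)\le36\kappa\,\mathrm{OPT}.$$
This gives the ratio $36K$, and the ratio $T$ follows from (1).

If $\mathrm{OPT}=0$, then $C=0$. Otherwise (1) gives $\kappa\le\max_w|a_w|\le\mathrm{OPT}+1\le2\,\mathrm{OPT}$, so $C\le72\,\mathrm{OPT}^2$. Since also $C\le n$, we have $C^2\le72\,n\,\mathrm{OPT}^2$. ■

Unless P=NP, none of the exponents of $n$, $K$ and $T$ in this guarantee can be lowered, by Proposition 5.

## 5. Ordering problem

Suppose that the set of individual formworks used on each wall is prescribed, so that only their order remains to be chosen. Benoist [2] studied this aspect separately and proved a local version of it strongly NP-hard. We show that it is much easier to approximate than the full problem.

**Proposition 8.** *The ordering problem can be approximated in polynomial time within $1+8\lceil\log_2T\rceil$. The same holds for the FPP when $A[k]=1$ for all $k$.*

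**Proof.** The classes of every interval are now determined by the input. Fix an optimal history for the prescribed sets, with $C^*$ joins. The numbers $o(I)$ refer to this history.

We first assemble each $[1,T]$-class into a chain. Each class lies within a wall, hence within one connected component of the graph of all links joined by the optimal history. This graph has at most $C^*$ edges, so this step costs at most $C^*$.

We then process $[1,T]$ recursively. When the processing of an interval $I$ starts, each $I$-class is a chain. If $I$ is a single day, these chains are its walls and we place the checkpoint. Otherwise we treat the two halves $J$ of $I$ in chronological order. Each $J$-class is a union of $I$-classes. We concatenate these, process $J$, and cut the links just added.

An isolated $I$-class is either unused during $J$ or a $J$-class by itself, so it takes part in none of these concatenations. By Proposition 2, each half needs at most $2\,o(I)$ joins. The intervals of one recursion level are disjoint, so their values $o(I)$ sum to at most $2C^*$. Each of the $\lceil\log_2T\rceil$ levels thus costs at most $8C^*$.

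Finally, when $A[k]=1$ for all $k$, the allocations determine the set of formworks of each wall. ■

## 6. Few families or few days

### 6.1. Approximation scheme

**Proposition 9.** *For fixed $K$, $T$ and $\varepsilon>0$, the FPP can be approximated within $1+\varepsilon$ in polynomial time.*

**Proof.** Let $L=\lceil T/\varepsilon\rceil$. Call a history *short* if it treats each day in three phases:

1. it cuts some stored chains;
2. it forms each wall of the day by concatenating stored chains;
3. after the checkpoint, it cuts these walls into chains of at most $L$ formworks, which are stored.

Take the history that Proposition 1 builds from an optimal plan. After each checkpoint, also cut every $L$th link of the walls of that day, and restore such a link only when a wall needs it. The result is a short history. There are at most $(n-N)/L$ additional cuts, each causing at most one additional join. By (1), this history has at most $(1+\varepsilon)\mathrm{OPT}$ joins.

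It remains to find a best short history. A stored chain matters only through its word of families, and there is a constant number $b$ of nonempty words of length at most $L$. We scan the walls in chronological order, each from left to right. A *configuration* records:

- the current wall and the composition still to be placed on it;
- the multiset of stored words available for the current day;
- the multiset of words already recovered from the walls of this day;
- the unplaced suffix of the word being placed, and the prefix of the word being recovered.

There are at most $N(n+1)^{K+2b}(b+1)^2$ configurations. The transitions are:

- split an available word in two;
- when the suffix is empty, take an available word as the next word of the wall, at cost 1 unless it is the first;
- place the next letter of the suffix, if the wall still needs it, and append it to the recovered prefix, if the latter has fewer than $L$ letters;
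- move a nonempty recovered prefix to the recovered multiset;
- leave a completed wall when suffix and prefix are empty, merging the two multisets if the day is over.

Only the second transition has a cost. Paths that start from the unassembled stock and complete all walls describe exactly the short histories, up to renaming formworks within families and reordering operations within a day. Their costs count the joins. A shortest path computation concludes the proof. ■

### 6.2. Neither bound suffices alone

NAME: BOUNDED 3-DIMENSIONAL MATCHING

INSTANCE: Three disjoint sets of $q$ elements and a set of $p$ triples, each having one element in each set. Every element lies in at most $B$ triples.

QUESTION: Are there $q$ pairwise disjoint triples?

Petrank [8] proved that there are constants $B$ and $\delta>0$ for which it is NP-hard to distinguish positive instances from those with at most $(1-\delta)q$ pairwise disjoint triples. Discarding trivial instances, we may assume that every element lies in a triple, that $q<p\le Bq$, and that $q\ge2/\delta$.

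The one-family reduction below adapts the encoding of triples as sums used in [4, 5], including the filler of [5]. We repeat it over many days so that the cost of the initial assembly becomes negligible.

**Proposition 10.** *There is a constant $\rho>1$ such that approximating the FPP within $\rho$ is NP-hard when $T=2$, and also when $K=1$.*

**Proof.** *Two days.* Create one family per element. Day 1 has one wall per triple, made of its three elements. Day 2 has a single wall, with one formwork of each family. Day 1 always costs $2p$. In a positive instance, day 2 can be served with $q-1$ junctions.

In a negative instance, suppose that the last wall draws on $b$ walls, $\mu$ of which supply three formworks. These $\mu$ triples are disjoint, so $\mu\le(1-\delta)q$. From $3q\le3\mu+2(b-\mu)$ we get $b\ge q+\delta q/2$. Day 2 costs at least $b-1$, so the two cases differ by a factor of at least $1+\delta/(4B+2)$.

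*One family.* Number the elements from 1 to $3q$. Let $\beta=28q^2$ and $f(x)=x+\beta x^2+\beta^2x^3$. A sum of three values of $f$ determines the first three power sums of its arguments, since the first two are smaller than $\beta$. By Newton's identities it determines the arguments themselves.

Let $H$ be one plus the sum, over all triples, of $f(x)+f(y)+f(z)$. The site has three kinds of walls.

- On even days, each triple $\{x,y,z\}$ has a wall of $3H+f(x)+f(y)+f(z)$ formworks. Let $S$ be the total size of these walls.
- On odd days, each element $x$ has a wall of $H+f(x)$ formworks.
- On odd days, a *filler* wall brings the total to $S$. It is nonempty because $p>q$ and every element lies in a triple.

There are $2S+1$ days, and all these numbers are polynomial in $q$. The whole stock is used every day.

In a positive instance, day 1 costs less than $S$. To reach an even day, join the element walls into the $q$ disjoint triples and cut the filler into the other triples. This takes $2q$ joins. The way back takes $p-q-1$ joins. Hence $\mathrm{OPT}\le S(p+q)$.

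In a negative instance, take any plan and two consecutive days. Connect two walls of these days when they share a formwork. Each component of this bipartite graph has the same total size on both sides. By the choice of $H$, a component without the filler contains exactly three element walls per triple wall. If it has only one triple wall, these elements are those of the triple, by the property of $f$. The number $\mu$ of such components is thus at most $(1-\delta)q$. Any other component without the filler contains at least six element walls. The number of components is therefore at most
$$1+\mu+(q-\mu)/2\le1+q-\delta q/2.$$

The graph has $p+3q+1$ vertices, hence at least $p+2q+\delta q/2$ edges. The cost of the later day is at least the number of edges minus its number of walls. An even day and the following odd day thus cost together at least
$$2(p+2q+\delta q/2)-p-(3q+1)=p+q-1+\delta q.$$
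Hence $\mathrm{OPT}\ge S(p+q+\delta q/2)$, and the two cases differ by a factor of at least $1+\delta/(2B+2)$. Any $\rho$ with $1<\rho<1+\delta/(4B+2)$ suits both reductions. ■

## 7. Conclusion

The strong NP-hardness of the FORMWORK PAIRING PROBLEM has been strengthened to a threshold: ratio $9\sqrt n$ is achievable in time polynomial in $n$, while ratio $n^{1/2-\varepsilon}$ is not, unless P=NP. The guarantees in terms of $K$ and $T$ have optimal exponents as well. The polynomial hardness comes from deciding which formworks go to which walls, since ordering alone admits a logarithmic ratio.

These are worst-case results. The hard sites have many families and long schedules, so they do not contradict the small gaps observed on real sites in [2]. We leave open the factor $n^\varepsilon$ between our bounds, the best constant for one family, and the existence of a constant ratio for the ordering problem.
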